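# Repeated Friend-of-Friend Recommendations Asymptotically Match the Content Spread of Arbitrary Links at Constant Overhead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People recommenders face two demands that appear to conflict. Suggested users should be relevant, which commonly means friends of friends, while content spreads best over links between distant users. We show that, in large networks, repeating the recommendations reduces this conflict to a constant factor in the number of links.

Take any connected network of $n$ users and any set of new links, at most $k$ per user for a fixed $k$, chosen without regard to relevance. We convert these links into $O(\log n)$ rounds of friend-of-friend recommendations with at most $Ck$ links per user in total, where $C$ is an absolute constant. Suppose that the recommendations are accepted and that sharing probabilities are bounded below. Then every piece of content with $o(n)$ sources reaches, in expectation and up to $o(n)$, at least as many users as it would with the given links. The guarantee is for the exact Independent Cascade model. When all users share with the same fixed probability $p\le 1/2$, one efficiently computable schedule with $O(k/\epsilon)$ links per user comes within $\epsilon n$ of the best $k$ links per user, for every source set. We also show that logarithmically many rounds can be necessary, and that the given links cannot in general be copied at constant overhead.

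**Categories and Subject Descriptors:** G.2.2 [**Discrete Mathematics**]: Graph Theory—*network problems*

**General Terms:** Algorithms, Theory

**Keywords:** content spread, friend-of-friend recommendation, independent cascade

## 1. INTRODUCTION

A social network shapes the flow of content through the connections that it recommends. Chaoji, Ranu, Rastogi and Bhatt [7] made this an optimization problem: recommend at most $k$ relevant connections per user so that the expected spread of content is largest. They showed that the objective is not submodular under the Independent Cascade (IC) model [13]. Their approximation guarantee is therefore for a surrogate model, in which content crosses at most one new edge.

Their stated aim, to increase spread without giving up relevance, raises a more basic question. *How much spread does relevance cost?* The relevant users in their opening example are the friends of friends (FoF). Such links close triangles, and since Granovetter [11] the links that matter most for diffusion have been thought to be those that do not. A single round of FoF recommendations can indeed be almost useless. But a recommender runs many times, and each accepted link creates new friends of friends.

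EXAMPLE 1. *Two cliques $a_1,\dots,a_{n/3}$ and $b_1,\dots,b_{n/3}$ are joined by a path of $n/3$ further users from $a_1$ to $b_1$. Everyone shares with a small constant probability, and content starts in the first clique. The matching $\{a_ib_i\}$ doubles the spread. One round of FoF links only thickens the path, and the content dies out along it.*

*Now allow several rounds. Connect two users at distance two in the middle of the path, and then move the two ends of this connection outwards in turn. Every step joins friends of friends, and the last one creates $a_1b_1$. After that, $a_2b_1, a_2b_2, a_3b_2,\dots$ become available one after another. The whole matching is built with at most three new links per user.* □

This is a special case. A counting argument shows that almost no matching can be built from a path with a bounded number of FoF links per user. Our approach is to build *different* links, which are cheap to construct and serve a cascade equally well. The paper makes the following contributions.

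- We show that in a large connected network with sharing probabilities bounded below, $O(k)$ FoF links per user match the IC spread of any $k$ links per user up to $\epsilon n$. This holds at once for all content that starts at a small fraction of the users. The hidden constant depends on neither $\epsilon$ nor the probabilities (Theorem 1).

- For a common sharing probability $p\le 1/2$, we give a schedule with $O(k/\epsilon)$ links per user that, in large networks, is within $\epsilon n$ of the unrestricted optimum for every source set. It needs no knowledge of $p$ or of the sources (Theorem 2).

- As the main tool, we show that $O(1)$ FoF links per user suffice to give every user a long-range contact, such that any $o(\sqrt{n/\log n})$ adaptively inspected contacts are almost independent (Section 3).

- We prove that $\Omega(\log n)$ rounds can be necessary, and that copying a given matching can require $\Omega(\log n/\log\log n)$ links at some user (Theorem 3).

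## 2. THE MULTI-ROUND RECOMMENDATION PROBLEM

As in [7], the network is an undirected graph $G=(V,E)$ with $|V|=n$. Node $u$ shares content with each neighbor independently with probability $p_u$, and recommended edges are added to the graph. Equivalently, each ordered pair, or *arc*, $(u,v)$ is *live* independently with probability $p_u$. In a graph $H$ on $V$, node $u$ *reaches* $v$ if $H$ has a path of live arcs from $u$ to $v$.

Let $R^+_H(S)$ be the set of nodes reached from $S$, and let $R^-_H(S)$ be the set of nodes that reach $S$. Put $\sigma_H(S)=\mathbf E|R_H^+(S)|$. If content $c$ has source set $V(c)$, the objective of [7] is $f(X)=\sum_c\sigma_{G+X}(V(c))$.

**Definition 1. FoF Schedule:** *A schedule with $t$ rounds is a sequence $X_1,\dots,X_t$ of sets of new edges such that the ends of every edge of $X_i$ have a common neighbor in $G+X_1+\dots+X_{i-1}$. We write $X=\bigcup_i X_i$. The* load *of the schedule is the maximum degree of $X$.*

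The load counts every link that a user ever receives, including intermediate ones. Throughout, $X^*$ is an arbitrary set of new edges of maximum degree at most $k$, and $G^*=G+X^*$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $k\ge1$ and $p_0,\epsilon>0$ there are $\eta>0$ and $n_0$ such that the following holds whenever $G$ is connected, $n\ge n_0$ and all $p_v\ge p_0$. Given $X^*$, one can sample in polynomial time a schedule with load at most $Ck$ and at most $C\log n$ rounds such that*

$$\mathbf E\,\sigma_{G+X}(S)\ \ge\ \sigma_{G^*}(S)-\epsilon n\qquad\text{for every } S\subseteq V\text{ with }|S|\le\eta n. \tag{1}$$

*Suppose that we are also given the distribution of one random set $S_0$, of any size, that contains each node independently. Then the schedule can be chosen so that, in addition, $\mathbf E\,\sigma_{G+X}(S_0)\ge\mathbf E\,\sigma_{G^*}(S_0)-\epsilon n$.*

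The last clause covers a fixed large source set, as well as a random 1% of the users. Since $C$ does not depend on $p_0$, the theorem includes the case $Ck\max_v p_v<1$. There the new links cannot sustain a cascade on their own, and they must be placed so as to exploit the existing network.

Theorem 1 applies in particular to an optimal $X^*$, but it does not find one. Under uniform probabilities there is no need to.

**Theorem 2.** *Given a connected graph $G$, $k\ge 1$ and $\epsilon\in(0,1)$, one can sample in polynomial time a schedule with load at most $Ck/\epsilon$ and at most $C\log n$ rounds that has the following property. If all nodes share with the same probability $p\in[p_0,1/2]$ and $n\ge n_0(k,p_0,\epsilon)$, then*

$$\mathbf E\,\sigma_{G+X}(S)\ \ge\ \max_{X^*}\sigma_{G+X^*}(S)-\epsilon n\qquad\text{for every }S\subseteq V.$$

Summing over content, $\mathbf E f(X)$ is at least the IC optimum of the problem in [7], for any candidate sets, minus $\epsilon n$ per piece of content.

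In the proofs, $n$ is large. A term $o(1)$ tends to zero as $n\to\infty$ with the named constants fixed, uniformly in the graph, the probabilities, $X^*$ and the sources. We write w.h.p. for "with probability $1-o(1)$". The constants in bounds on load and rounds are absolute.

## 3. LONG TIES FROM FRIENDS OF FRIENDS

### 3.1 Positions and Blocks

Root a spanning tree of $G$ and, in one round, connect consecutive children of every node. These edges and the edges from each node to its first child form a spanning tree of maximum degree 3. Its Euler tour lists every node between one and three times.

Let $N\ge4n$ be a power of two. By repeating entries of the tour, evenly among the nodes, we obtain *positions* $0,\dots,N-1$, each with a *host* in $V$. Consecutive hosts are equal or adjacent, and every node hosts between $N/(2n)$ and $2N/n$ positions. Let $L$ be the least power of two with $L\ge2\log_2N$. A *block* is an interval $[bL,(b+1)L)$.

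Two positions are *linked* if their hosts are equal or adjacent in the current graph. If $x$ and $z$ are both linked to $y$, they can be linked in one round. A family of pairs of positions is *cheap* if all the pairs can be linked in $O(\log N)$ rounds with $O(1)$ new links charged to each position. A cheap family thus costs load $O(N/n)$. Schedules can be run in parallel, in which case their loads at most add.

### 3.2 Shuffles

A uniformly random permutation of the positions is not cheap (Section 5.1). We use the following substitute.

**Definition 2. Shuffle:** *Let $M\ge L$ be a power of two. Choose independently and uniformly an odd residue $a\in\mathbb Z_M$, a permutation $\tau$ of the $M/L$ blocks, and a rotation $\rho_b\in\mathbb Z_L$ for each block. For $x\in\mathbb Z_M$, write $ax\bmod M=bL+t$ with $0\le t<L$, call $b$ the* bin *of $x$, and set*

$$\pi(x)=\tau(b)L+\big((t+\rho_b)\bmod L\big).$$

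**Lemma 1.** *(a) Two distinct points share a bin with probability at most $4L/M$.*

*(b) Condition on $a$ and on the values of $\pi$ at points in $q$ distinct bins. If $x$ lies in another bin, then $\pi(x)$ is uniform outside the $q$ blocks containing those values.*

*(c) The answers to $q$ distinct adaptive queries to independent shuffles of size at least $M$ are within total variation distance $3q^2L/M$ of independent uniform answers.*

*Proof.* (a) Let $x-x'$ be an odd multiple of $2^i$. Then $a(x-x')$ is uniform on the $M/2^{i+1}$ odd multiples of $2^i$. A common bin requires it to lie in $(-L,L)$, which contains fewer than $2L/2^i$ nonzero multiples of $2^i$.

(b) The block $\tau(b)$ is uniform among the unused blocks, and $\rho_b$ is uniform.

(c) Under independent uniform answers, the queries are independent of the multipliers. So the probability that two queries to the same shuffle share a bin, or have answers in the same block, is at most $\binom q2\cdot 5L/M$. By (b), every choice of multipliers and answers that avoids these events is at least as likely under the shuffles. □

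**Lemma 2.** *The following families are cheap.*

*(a) Routing: any pairs with $O(1)$ endpoints in each block.*

*(b) Moving: the pairs $(x,\phi(x))$, for a strictly increasing map $\phi$ from a set of positions to the positions.*

*(c) Shuffling: the pairs $(x,\pi(x))$, for any outcomes of shuffles on disjoint intervals that are unions of blocks.*

*(d) Sorting: the pairs $(x,\psi(x))$ defined as follows. We are given disjoint sets $A_M$ of at most $M$ positions, for the powers of two $L\le M\le N/4$, and $\psi$ maps $A_M$ increasingly onto an initial segment of $[N-4M,N-3M)$.*

*(e) Any family of at most $2n^{1/4}$ disjoint pairs.*

*The schedules can be found in polynomial time.*

*Proof.* See Appendix A. □

Fix one position $x_v$ of each node $v$, and let $\pi$ be a shuffle of all $N$ positions. Let $g(v)$ be the host of $\pi(x_v)$. We call the edges $\{v,g(v)\}$ a *layer*. A layer costs load $O(N/n)$, which is $O(1)$ when $N<8n$.

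## 4. SCHEDULES THAT MATCH ARBITRARY LINKS

Roughly, content from $S$ reaches a distant node $v$ when $S$ reaches many nodes and many nodes reach $v$. We preserve the probability of each of these events separately, and then use three layers to join the two large sets.

**Marks.** Fix a direction. Call an arc $(x,y)$ *open* if $(x,y)$ is live (forward direction) or if $(y,x)$ is live (backward direction). It is open with probability $\alpha_x\beta_y$, where $(\alpha_v,\beta_v)=(p_v,1)$ forward and $(1,p_v)$ backward. Write $R$ for the corresponding $R^+$ or $R^-$.

Let $T$ be a set of *marked* nodes, each node being marked independently with a given probability. Put

$$m(A)=\mathbf P\big(R_{G^*}(A)\cap T\ne\emptyset\big).$$

Algorithm 1 redirects each arc of $X^*$ to a pseudorandom node that is at least as useful for finding a mark.

**Algorithm 1: Rewire**

*Input:* $G$, $X^*$, a direction, and marking probabilities. *Output:* an edge set $Y$.

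1. Write each edge of $X^*$ as two arcs. For each arc $(x,y)$, estimate $\beta_ym(y)$ from $n^3$ simulations. Rank the arcs $1,2,\dots$ by decreasing estimate.
2. Let $M_0$ be the power of two in $[n^{1/4},2n^{1/4})$. *Keep* the arcs of rank at most $M_0$.
3. For each power of two $M\ge M_0$ that is less than the number of arcs, let *class $M$* consist of the arcs with rank in $(M,2M]$. Let the list $W_M$ contain the second endpoint of each arc with rank in $(M/2,M]$, twice.
4. Draw independent shuffles $\pi_M$ of $\mathbb Z_M$. *Replace* the $i$-th arc $(x,y)$ of class $M$ by $(x,W_M[\pi_M(i)])$.
5. Return the edges underlying the kept arcs and the replacements.

**Cost of rewiring.** Take $4kn\le N<8kn$, so that each node hosts at least $2k$ positions. Give each replaced arc its own position at its first endpoint. Separately, give each list entry its own position at the node it names. Index the classes and the lists from zero in order of position.

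By Lemma 2(d), applied twice, we link both class $M$ and $W_M$ to the interval $[N-4M,N-3M)$. Lemma 2(c) realizes the shuffles on these intervals. Each replacement is then the pair of ends of a walk of length three, and each position lies on $O(1)$ of these walks, so two more rounds link them. Lemma 2(e) handles the kept arcs. Hence every outcome $Y$ can be built with load $O(k)$ in $O(\log n)$ rounds.

**Lemma 3.** *Fix an integer $s$. Let $Y$ be either*

*(i) the output of Algorithm 1, or*

*(ii) a union of $d=\lceil4k/\epsilon\rceil$ independent layers, in the case where all $p_v$ equal $p\le1/2$ and $\frac1n\sum_vm(v)\ge\epsilon$.*

*Then, for every $A\subseteq V$,*

$$\mathbf P\big(|R_{G+Y}(A)|<s\ \text{ and }\ R_{G+Y}(A)\cap T=\emptyset\big)\le1-m(A)+o(1).$$

*Proof.* See Appendix B. □

**Joining large sets.** An *$(s,\Lambda)$-witness system* consists of a set $Z\subseteq V$ and, for each $v\in Z$, a set $B(v)$ of $s$ nodes that reach $v$, with no node in more than $\Lambda$ of these sets. The next three lemmas are proved in Appendix C. We assume $\epsilon\le1/3$.

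**Lemma 4.** *For every $s$ there is an integer $\Lambda=\Lambda(s,p_0,\epsilon)\ge s$ such that every graph $H$ on $V$ has a set of at most $\Lambda n/2$ arcs whose states determine an $(s,\Lambda)$-witness system satisfying*

$$\mathbf P\big(|R^-_H(v)|\ge s\text{ and }v\notin Z\big)\le\epsilon\qquad\text{for all }v.$$

**Lemma 5.** *Let $s=\lceil 8\ln(1/\epsilon)/(p_0\epsilon)\rceil$, $\Lambda\ge s$ and $s_1=\Lambda+\lceil8\Lambda^2/\epsilon\rceil$. Condition on the states of at most $\Lambda n$ arcs. Suppose that they determine an $(s,\Lambda)$-witness system and a set $A$ of at least $s_1$ nodes. After three new independent layers are added, $A$ reaches at least $|Z|-2\epsilon n-o(n)$ nodes in expectation.*

**Lemma 6.** *Fix an integer $r$, and put $\theta^\pm(A)=\mathbf P(|R^\pm_{G^*}(A)|\ge r)$. There is $\eta=\eta(r,p_0,\epsilon)>0$ such that $|S|\le\eta n$ implies*

$$\sigma_{G^*}(S)\le\theta^+(S)\sum_v\theta^-(v)+2\epsilon n+o(n).$$

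We also use a simple observation. Consider a search that examines arcs one at a time, each to a node not yet found, and stops when it has $j$ nodes. It examines at most $j/p_0$ arcs in expectation. For fixed $j$, it therefore examines at most $\sqrt n$ arcs w.h.p.

**Proof of Theorem 1.** We prove the bounds with $10\epsilon$ in place of $\epsilon$. Take $s$ from Lemma 5, then $\Lambda$ from Lemma 4, and then $s_1$ from Lemma 5. Let $r=\lceil(s_1/\epsilon)\ln(1/\epsilon)\rceil$, and take $\eta$ from Lemma 6. The schedule builds the following independent edge sets:

- $Y^+$, from Algorithm 1 in the forward direction with marking probability $\epsilon/s_1$;
- $Y^-$, from Algorithm 1 in the backward direction with marking probability $\epsilon/s$;
- three layers.

The load is $O(k)$ and the number of rounds is $O(\log n)$.

In either marking, a set of $r$ nodes is unmarked with probability at most $\epsilon$, so $m(A)\ge\theta^\pm(A)-\epsilon$. A set of fewer than $s_1$ nodes (forward) or $s$ nodes (backward) contains a mark with probability at most $\epsilon$. Let $F$ be the event $|R^+_{G+Y^+}(S)|\ge s_1$. Lemma 3 gives

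$$\mathbf P(F)\ge\theta^+(S)-2\epsilon-o(1),\qquad \mathbf P\big(|R^-_{G+Y^-}(v)|\ge s\big)\ge\theta^-(v)-2\epsilon-o(1). \tag{2}$$

Given $Y^+$ and $Y^-$, both events are increasing in the set of live arcs. Harris's inequality [12] states that increasing events of independent variables are positively correlated, as are decreasing ones. Since $Y^+$ and $Y^-$ are independent, both events occur with probability at least $\theta^+(S)\theta^-(v)-4\epsilon-o(1)$. Applying Lemma 4 to $H=G+Y^-$ and summing over $v$, we get

$$\mathbf E\big[\mathbf 1_F|Z|\big]\ge\theta^+(S)\sum_v\theta^-(v)-5\epsilon n-o(n).$$

Reveal $Y^\pm$, the arcs of Lemma 4, and the arcs examined by a forward search from $S$ for $s_1$ nodes in $G+Y^+$. W.h.p. these are at most $\Lambda n$ arcs, and the other arcs keep their original distribution. On $F$, we apply Lemma 5 to the set found by the search. This yields

$$\mathbf E\,\sigma_{G+X}(S)\ge\theta^+(S)\sum_v\theta^-(v)-7\epsilon n-o(n),$$

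and Lemma 6 gives (1).

Now consider $S_0$. If $\mathbf E|S_0|\le\eta n/2$, then $|S_0|\le\eta n$ w.h.p., and (1) applies. Otherwise $|S_0|\ge\eta n/4$ w.h.p. In this case, add to the schedule the output $Y^0$ of Algorithm 1 in the backward direction with $T=S_0$. Then $m(v)$ is the probability that $S_0$ reaches $v$ in $G^*$.

Let $s_2=\lceil9\ln(1/\epsilon)/(p_0\eta)\rceil$. By Lemma 3, with probability at least $m(v)-o(1)$, the set $R^-_{G+Y^0}(v)$ meets $S_0$ or has at least $s_2$ nodes. In the latter case, find $s_2$ of its nodes by a search, and query one of the three layers at these nodes. By Lemma 1(c), we may treat the answers as hosts of independent uniform positions, at a cost of $o(1)$. For each queried node $u$, with probability at least $p_0\eta/9$, the answer lies in $S_0$ and its arc to $u$ is unexamined and live. All the queries fail with probability at most $\epsilon$. Thus $S_0$ reaches $v$ with probability at least $m(v)-\epsilon-o(1)$. Summing over $v$ finishes the proof. □

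**Proof of Theorem 2.** Again we prove the bound with $10\epsilon$. Take $4n\le N<8n$ and build $2d+3$ independent layers in parallel, with $d=\lceil 4k/\epsilon\rceil$. The load is $O(k/\epsilon)$. Let $Y^+$ consist of $d$ of the layers and $Y^-$ of $d$ others. Fix $S$ and $X^*$, and choose the constants as above.

Suppose that $|S|\le\eta n$. If $\sum_v\theta^-(v)<2\epsilon n$, then $\sigma_{G^*}(S)\le4\epsilon n+o(n)$ by Lemma 6, and there is nothing to prove. Otherwise, note that $\theta^+(v)=\theta^-(v)$ under uniform probabilities. The average of $m(v)$ is therefore at least $\epsilon$ for both markings. Lemma 3(ii) gives (2), and the rest of the proof of (1) is unchanged.

Suppose that $|S|>\eta n$. We may assume $\sigma_{G^*}(S)\ge\epsilon n$. This is the hypothesis of Lemma 3(ii) in the backward direction with $T=S$. The argument given for $S_0$ then applies with $Y^-$ in place of $Y^0$. □

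## 5. DISCUSSION

### 5.1 Why the Links Are Replaced and Why Rounds Are Needed

**Theorem 3.** *(a) In a connected graph, any $X^*$ can be built exactly with load $O(k\log n)$. If $G$ is a path on an even number of nodes, all but an $o(1)$ fraction of the perfect matchings on $V$ require load $\Omega(\log n/\log\log n)$, whatever the number of rounds.*

*(b) For every $\ell$ there is $p>0$ such that, in Example 1, every schedule with load $\ell$ and at most $\frac12\log_2n$ rounds has spread at most $n/3+o(n)$. A matching gives spread at least $2n/3-o(n)$.*

*Proof.* (a) With $4kn\le N<8kn$, represent $X^*$ by disjoint pairs of positions. They form a multigraph of degree at most $L$ on the blocks. Split it into $O(L)$ matchings and apply Lemma 2(a) to all of them in parallel.

For the lower bound, consider a schedule of load $\ell$ on the path. Label the edges at each node by distinct *ports* in $\{1,\dots,\ell+2\}$, with fixed labels for the path edges. For a new edge $uv$ created through the common neighbor $w$, record $w$, the ports of $wu$ and $wv$ at $w$, and the ports of $uv$ at $u$ and $v$. The unordered set of records determines the graph: repeatedly apply any record whose two ports at $w$ are already known.

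There are at most $n\ell/2$ records, out of $n(\ell+2)^4$ possible ones. So at most $\exp(O(n\ell\log(\ell+2)))$ graphs arise. Each contains at most $(\ell+2)^n$ of the $\exp(\Omega(n\log n))$ perfect matchings on $V$, and the bound follows.

(b) Let $p=1/(2\ell+4)$ and $j=\lceil2\log_2n\rceil$. A round at most doubles the largest $G$-distance spanned by an edge, so every edge spans at most $\sqrt n$. Path nodes have degree at most $\ell+2$. Hence the probability that some $j$ path nodes form a live path is at most $n2^{1-j}=o(1)$. If none do, the content stays within distance $j\sqrt n$ of the first clique. With the matching $\{a_ib_i\}$, it covers both cliques w.h.p. □

### 5.2 Scope of the Results

The theorems are asymptotic. We have not optimized $C$, our $n_0$ is very large, and we report no experiments. Relevance means having one common friend at the time of the recommendation, and that friendship may itself come from an earlier round. The schedules are computed centrally and assume that every recommendation is accepted. We do not obtain an approximation algorithm for the one-round problem with budget exactly $k$.

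## 6. RELATED WORK

**Adding edges to increase spread:** The guarantee of Chaoji et al. [7] is for paths with at most one new edge, and Swift et al. [18] study fairness in that model. Guarantees under IC are known when the new edges leave the seed nodes [8]. For general edge addition under a global budget, Castiglioni et al. [6] prove hardness of approximation. Bhaskara et al. [5] add unrestricted edges to raise the smallest pairwise connection probability. We know of no earlier result showing that FoF links can match unrestricted links at constant overhead.

**Building networks by local operations:** Michail, Skretas and Spirakis [16] study the same distance-two rule. They observe that a central planner obtains logarithmic diameter with $O(n)$ new edges. Expanders can be built with polylogarithmically many local changes or messages per node [10, 15]. Those algorithms are distributed, whereas ours is centralized and uses a constant number of links per node. The child–sibling tree and Euler tour of Section 3.1 are standard in this area; see [10].

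**Routing and pseudorandom permutations:** Lemma 2(a) simulates the Beneš network [3] on a de Bruijn graph. Lemma 1(a) is the multiplicative hashing argument of Dietzfelbinger et al. [9]. The idea of using a weakly random permutation to separate queries before applying smaller random objects is taken from Naor and Reingold [17].

**Percolation:** Lemma 3 builds on the principle that unfolding a graph into a tree helps a cascade. This principle underlies the covering comparison of Benjamini and Schramm [4] and the message-passing bounds of Karrer and Newman [14]. Joining locally large sets with a few extra random edges is the sprinkling method; see [2], and [1] for directed graphs.

## 7. CONCLUSION

In large connected networks with sharing probabilities bounded below, repeated FoF recommendations match the IC spread of arbitrary links from small source sets, up to $\epsilon n$. The price is a constant factor in the number of links and $O(\log n)$ rounds. It remains open whether the load can be lowered to $(1+o(1))k$ for large $k$, and whether constant overhead is possible when users decline some recommendations.

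## APPENDIX

## A. PROOF OF LEMMA 2

A *walk* is a sequence of positions in which consecutive entries are linked. We use two operations. Each takes a number of rounds linear in the length of the walks, and charges at most two links to each entry.

- To *shortcut* a walk is to link its ends. Start in the middle and move the two ends of a linked pair outwards in turn.
- To *zip* walks $(w_t)$ and $(w'_t)$ with linked first entries is to link $w_t$ with $w'_t$ for every $t$. Add $w_1w_0'$, $w_1w_1'$, $w_2w_1'$, and so on.

Below, all walks have length $O(L)$, and every position occurs $O(1)$ times in them in total.

**(a)** Index the blocks by $\{0,1\}^h$, and write $(b,t)$ for position $bL+t$. Note that $L\ge2h$.

*Step 1.* For a binary string $x$ of length $1\le i\le h$, let $[x]=(x0^{h-i},h-i)$. These positions are distinct, and $[x]$ and $[x0]$ are consecutive. We link $[x]$ with $[x+1]$, where $x+1$ is the next string of the same length. For $i=h$, shortcut along the block. Then, for $i=h-1,\dots,1$, shortcut

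$$[x],\ [x0],\ [x1],\ [(x+1)0],\ [x+1].$$

Each of these later levels takes $O(1)$ rounds.

*Step 2.* Call $y$ a *shift* of $x$ if it arises by deleting the first bit of $x$ and appending a bit. We link $[x]$ with $[y]$ for all such pairs, in order of increasing length. Length one is already done. Let $x^-$ denote $x$ without its last bit. If $y$ is a shift of $x$, then $y^-$ is a shift of $x^-$, so we can shortcut

$$[x],\ [x^-0],\ [x^-],\ [y^-],\ [y^-0],\ [y].$$

Again each level takes $O(1)$ rounds. Finally, zip every block with its shifts. Now $(x,t)$ is linked with $(y,t)$ whenever $y$ is a shift of $x$.

*Step 3.* Let $\tau$ be a permutation of $\{0,1\}^h$. By Beneš's theorem [3], $\tau$ is a composition of $2h$ permutations that change only bit $1,2,\dots,h,h,\dots,2,1$, respectively. These can be found in polynomial time. Let $z_t(b)$ be the image of $b$ after $t$ of them, rotated left by $\min(t,2h-t)$ places.

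Each $z_t$ is a bijection, with $z_0(b)=b$ and $z_{2h}(b)=\tau(b)$. Moreover, one of $z_t(b)$ and $z_{t+1}(b)$ is a shift of the other. For each $b$, follow the walk

$$(z_0,0),\ (z_1,0),\ (z_1,1),\ (z_2,1),\ \dots,\ (z_{2h},2h-1),$$

and then go back along the block to $(\tau(b),0)$. Every position is used $O(1)$ times. Shortcutting links $(b,0)$ with $(\tau(b),0)$.

The given pairs form a multigraph of bounded degree on the blocks, which is covered by $O(1)$ permutations. Apply Step 3 to each of them. For every pair, shortcut the walk through the first positions of its two blocks.

**(b)** Let $A$ be the domain of $\phi$. First link consecutive elements of $A$. Gaps of length at most $L$ are shortcut. At most one longer gap starts in any block and at most one ends there, so (a) applies to the longer gaps. Do the same for $\phi(A)$.

Cut $A$ into runs of $L$ consecutive elements, the last possibly shorter. The first elements of the runs lie in distinct blocks, and so do their images. Link them by (a), and zip each run with its image.

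**(c)** Cyclic rotations of disjoint intervals form a union of two increasing maps, one on the entries that wrap around and one on the rest. They are therefore cheap by (b). In particular, we can link $y$ with $y+a$ in every interval.

Multiplication by $a$ permutes the multiples of $L$, so (a) links $bL$ with $abL$. Zip $(bL+t)_{t<L}$ with $(abL+at)_{t<L}$. This links every $x$ with $ax$.

Next, link $bL$ with $\tau(b)L$ by (a) and zip these blocks. Rotate block $\tau(b)$ by $\rho_b$. Each $x$ is now joined to $\pi(x)$ by a walk of length three, which we shortcut.

**(d)** Let $B_M=\bigcup_{M'\le M}A_{M'}$, so that $|B_M|\le2M$. Let $\phi_M$ map $B_M$ increasingly onto an initial segment of $[N-4M,N-2M)$. These intervals are disjoint, and they move to the right as $M$ decreases. Hence each of the following is a single increasing map, taken over all $M$ at once:

$$x\mapsto\phi_{N/4}(x);\qquad \phi_M(x)\mapsto\phi_{M/2}(x)\ \ (x\in B_{M/2});\qquad \phi_M(x)\mapsto\psi(x)\ \ (x\in A_M).$$

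Apply (b) three times. For $x\in A_M$, shortcut the walk $x,\phi_{N/4}(x),\phi_{N/8}(x),\dots,\phi_M(x),\psi(x)$. It has length $O(\log N)$, and each position occurs at most three times in these walks.

**(e)** The endpoints form at most $8\sqrt n$ pairs, and $8\sqrt n\cdot4L/N<1$. By Lemma 1(a), some odd $a\in\mathbb Z_N$ sends all the endpoints to different blocks. Link $x$ with $ax$ as in (c). For each given pair $(x,x')$, link $ax$ with $ax'$ by (a), and shortcut $x,ax,ax',x'$. □

## B. PROOF OF LEMMA 3

Let $G_0$ be $G$ together with the edges of the kept arcs. In case (ii), let $G_0=G$ and regard all arcs of $X^*$ as replaced.

In case (i), node $x$ has one *request* for each replaced arc $(x,y)$, and its *answer* is the new second endpoint. In case (ii), $x$ has $d$ requests, answered by its images in the layers. An *ideal answer* is an independent uniform entry of the relevant list in case (i), and the host of an independent uniform position in case (ii). In case (i), Hoeffding's inequality shows that w.h.p. all estimates are within $1/n$ of their true values. We condition on such estimates.

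**Step 1: a bound for $G^*$.** Let $P=R_{G_0}(A)$. We claim that

$$1-m(A)\ \ge\ \mathbf E\Big[\mathbf 1_{P\cap T=\emptyset}\prod_{(x,y)\text{ replaced},\ x\in P}\big(1-\alpha_x\beta_ym(y)\big)\Big]. \tag{3}$$

Condition on $P$ and on $P\cap T=\emptyset$. This involves only the marks in $P$ and the open or closed states of arcs of $G_0$ that start in $P$.

Suppose that an open path in $G^*$ leads from $A$ to a mark, and let $(x,y)$ be the arc on which it last leaves $P$. This arc is not in $G_0$, since otherwise $y\in P$. So it is a replaced arc, it is open, and an open path avoiding $P$ leads from $y$ to a mark.

For each arc $(x,y)$ outside $G_0$ that leaves $P$, this event is increasing and independent of the conditioning. Its probability is at most $\alpha_x\beta_ym(y)$. By Harris's inequality, none of these events occurs with probability at least the product in (3). This proves the claim.

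**Step 2: an ideal process.** The ideal process from $A$ is a random tree of *pieces*. The root piece is $P=R_{G_0}(A)$, with its marks. Each request of each $x\in P$ receives an ideal answer $y'$. With probability $\alpha_x\beta_{y'}$, the request starts an independent ideal process from $\{y'\}$, with new arc states and new marks.

Let $u_t(A)$ be the probability that the process has no marked node, has total size less than $s$, and has at most $t$ generations. We show by induction on $t\le s$ that

$$u_t(A)\le1-m(A)+o(1). \tag{4}$$

We have $u_0=0$, and

$$u_t(A)\le\mathbf E\Big[\mathbf 1_{P\cap T=\emptyset,\ |P|<s}\prod_{x\in P}\ \prod_{\text{requests of }x}\Big(1-\alpha_x\mathbf E_{y'}\big[\beta_{y'}(1-u_{t-1}(y'))\big]\Big)\Big].$$

The number of factors is bounded. By induction, we may therefore replace $1-u_{t-1}(y')$ by $m(y')$ at a cost of $o(1)$.

In case (i), every possible answer $y'$ for the arc $(x,y)$ comes from an arc ranked earlier. Thus $\beta_{y'}m(y')\ge\beta_ym(y)-2/n$.

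In case (ii), $\mathbf E\,m(y')\ge\epsilon/2$. The factors belonging to $x$ then multiply to at most

$$(1-p\epsilon/2)^d\le e^{-2pk}\le(1-p)^k,$$

which is at most the product of the factors belonging to $x$ in (3).

In both cases, (3) gives (4).

**Step 3: coupling.** We may assume $|A|<s$. Fix $D$. Call a node *heavy* if its degree in $G_0$ exceeds $D$, and *light* otherwise. For light $y$, let $\Gamma(y)$ be its ball of radius $s$ in the subgraph of $G_0$ induced by the light nodes. For heavy $y$, let $\Gamma(y)=\{y\}$.

Explore from $A$ one node at a time. To process $x$, reveal its mark, which of its arcs in $G_0$ are open, the answers to its requests, and which arcs to those answers are open. Stop as soon as $s$ nodes or a heavy node have been found, or when no node is left to process. All nodes found lie in $R_{G+Y}(A)$.

The exploration makes a bounded number of distinct queries to shuffles of size at least $n^{1/4}$. By Lemma 1(c), we may use ideal answers at a cost of $o(1)$.

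Say that an answer $y'$ to a request of $x$ *clashes* if it is $x$ or a $G_0$-neighbor of $x$, or if $\Gamma(y')$ meets $\Gamma(y'')$ for an earlier answer or a member $y''$ of $A$. At each query, only boundedly many nodes would clash. Each is drawn with probability at most $2k/n^{1/4}$. So w.h.p. there is no clash.

Without a clash, the light nodes found from different answers or from $A$ are distinct, and no arc or mark is examined twice. Until it stops, the exploration can therefore be coupled to agree with that of the ideal process. In particular, it ends with fewer than $s$ nodes, all light and unmarked, with probability at most $u_s(A)+o(1)$.

If the exploration finds a heavy node, it has not yet tested whether any arc starting at that node is open. The conditional probability of $|R_{G+Y}(A)|<s$ is then at most $\mathbf P(\mathrm{Bin}(D,p_0)<s)$. This is arbitrarily small for large $D$, so (4) proves the lemma. □

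## C. PROOFS OF LEMMAS 4, 5 AND 6

**Probes.** Given a graph $H$ and an integer $s$, choose $D$ so that $\mathbf P(\mathrm{Bin}(D-s,p_0^2)<s)\le\epsilon$. Define heavy nodes, light nodes and $\Gamma(v)$ as in Appendix B, now in $H$. Then $|\Gamma(v)|\le\omega:=(D+1)^s$, and $u\in\Gamma(v)$ if and only if $v\in\Gamma(u)$.

The *probe* of $v$ explores $R^-_H(v)$ one node at a time, examining all arcs of $H$ into the node being processed. It *succeeds*, and stops, as soon as it has found a heavy node or at least $s$ nodes. It processes fewer than $s$ nodes, all of them light and in $\Gamma(v)$. If it fails, then $|R_H^-(v)|<s$ and $R^-_H(v)\subseteq\Gamma(v)$.

**Proof of Lemma 4.** For each heavy $z$, fix $D$ of its edges. Reveal both arcs of these edges and of all edges with a light end, at most $2Dn$ arcs in total.

Consider the components formed by the revealed edges that are live in both directions. Split each component with at least $s$ nodes into *groups* of size in $[s,2s)$. Members of a group reach one another. Also, if a heavy node has at least $D$ light neighbors, split them in advance into *parts* of size in $[D,2D)$.

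When the probe of $v$ succeeds, we try to define $B(v)$ as follows.

1. If it found no heavy node, take $s$ of the nodes found.
2. If it found a heavy node $z$, and either $z=v$ or $z$ has fewer than $D$ light neighbors, take $s$ members of the group of $z$.
3. Otherwise, it found $z$ while processing a light neighbor $w$. Take $s$ nodes in the part of $w$ whose arcs to $z$ are live.

Let $Z$ be the set of nodes for which this is possible. In case 2, the probe has examined neither arc on at least $D-s$ of the fixed edges at $z$. If $s$ of these edges are live in both directions, then $z$ has a group. In case 3, the probe has examined no arc into $z$. So in both cases the attempt fails with conditional probability at most $\epsilon$.

It remains to bound the number of sets $B(v)$ that contain a given node $x$.

- In case 1, $v\in\Gamma(x)$, which gives at most $\omega$ sets.
- In case 2, there are at most $2s$ choices of $z$, and then at most $1+D\omega$ choices of $v$.
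- In case 3, $x$ is light. There are at most $D$ choices of $z$, $2D$ of $w$, and $\omega$ of $v$.

Take $\Lambda=4D+\omega+2s(1+D\omega)+2D^2\omega$. □

**Proof of Lemma 5.** We may assume $|Z|\ge\epsilon n$. Put $\gamma=\epsilon/(4\Lambda)$ and $\mu=p_0\epsilon s/4$, so that $\mu\ge2\ln(1/\epsilon)\ge2$. Call a node *busy* if more than $\gamma n$ of the conditioned arcs are incident with it. At most $8\Lambda^2/\epsilon$ nodes are busy. Hence $A$ contains $\Lambda$ nodes that are not busy, and all but boundedly many sets $B(v)$ contain no busy node.

Fix $v\in Z$ such that $B(v)$ has no busy node. It suffices to show that $A$ reaches $v$ with probability at least $1-2\epsilon-o(1)$. We grow a set forward from $A$ with the first layer, grow a set backward from $v$ with the second, and join them with the third.

*Growth.* The two growth processes use the following data.

- Forward: start with $\kappa=\Lambda$ nodes of $A$ that are not busy, and let $K(y)=\{w\in Z:y\in B(w)\}$.
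- Backward: start with the $\kappa=s$ nodes of $B(v)$, and let $K(y)=B(y)$ for $y\in Z$ and $K(y)=\emptyset$ otherwise.

In both cases $|K(y)|\le\kappa\le\Lambda$, each node is in at most $\Lambda$ sets $K(y)$, and $\sum_y|K(y)|\ge\epsilon sn$.

Reveal the multiplier of the layer $g$ in use, and let the bin of a node $u$ be that of $x_u$. Call a set *scattered* if its nodes lie in distinct bins. By Lemma 1(a) and Markov's inequality, w.h.p. the starting set and all but $\sqrt n$ of the sets $K(y)$ are scattered.

Maintain a scattered set of *found* nodes, initially the starting set. In each step, process a new found node $u$ by revealing $\pi(x_u)$ and its host $y=g(u)$. The relevant arc is $(u,y)$ forward and $(y,u)$ backward. Call $y$ *usable* if all of the following hold:

- $y\ne u$ and the relevant arc is unrevealed;
- $K(y)$ is scattered and contains no busy node;
- no node of $K(y)$ lies in the bin of a found node.

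If $y$ is usable, reveal the arc. If the arc is live, add $K(y)$ to the found set. Every node found forward is reached from $A$, and every node found backward reaches $v$. Stop when at least $n^{0.6}$ nodes have been found or no node is left to process.

Before stopping, at most $\gamma n+o(n)$ nodes are unusable or have a position in the block of an earlier answer. Indeed, $u$ is not busy, only $O(n^{0.6})$ further arcs have been revealed, and every bin or block involves at most $L$ nodes. By Lemma 1(b), each remaining node is the answer with probability at least $1/(2n)$. So the number $\xi\in[0,\kappa]$ of nodes added in a step satisfies

$$\mathbf E[\xi\mid\text{past}]\ge\frac{p_0}{2n}\big(\epsilon sn-\Lambda\gamma n-o(n)\big)\ge\mu.$$

Let $\lambda=\mu/(2\kappa)$. By convexity and $\lambda\kappa\ge1$,

$$\mathbf E[e^{-\lambda\xi}\mid\text{past}]\le1-\frac\mu\kappa(1-e^{-\lambda\kappa})\le1-\lambda\le e^{-\lambda}.$$

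The number $U$ of unprocessed found nodes changes by $\xi-1$ in each step, so $e^{-\lambda U}$ is a supermartingale. By optional stopping, $U$ hits zero with probability at most $e^{-\lambda\kappa}=e^{-\mu/2}\le\epsilon$.

*Joining.* With probability at least $1-2\epsilon-o(1)$, we now have sets $A'$ and $B'$, each with at least $n^{0.6}$ nodes, such that $A$ reaches all of $A'$ and all of $B'$ reaches $v$. At most $2\Lambda n$ arcs have been revealed, while $|A'||B'|\ge n^{1.2}$. Hence at least half of the nodes of $A'$ have unrevealed arcs to at least half of $B'$.

Reveal the multiplier of the third layer. Choose $\lceil\sqrt n\rceil$ such nodes in distinct bins, and query them in turn. Earlier answers exclude positions of at most $L\sqrt n$ nodes. By Lemma 1(b), each query gives a live arc into $B'$ with conditional probability at least $p_0n^{-0.4}/5$. All the queries fail with probability at most $\exp(-p_0n^{0.1}/5)=o(1)$. □

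**Proof of Lemma 6.** Use probes in $H=G^*$ with $r$ in place of $s$, and let $\eta=\epsilon/\omega$. Let $J$ be the number of probes that succeed.

If the probe of $v$ finds a heavy node, the arcs into that node are unexamined. Then $|R^-_{G^*}(v)|\ge r$ with conditional probability at least $1-\epsilon$. Thus

$$\mathbf EJ\le\sum_v\theta^-(v)+\epsilon n.$$

The probes of $v$ and $w$ are independent unless $\Gamma(v)$ meets $\Gamma(w)$. Hence $\operatorname{Var}J\le\omega^2n$.

If the probe of $v$ fails and $S$ reaches $v$, then $v\in\Gamma(u)$ for some $u\in S$. There are at most $\omega|S|\le\epsilon n$ such nodes. Let $F^*$ be the event $|R^+_{G^*}(S)|\ge r$. Then

$$|R^+_{G^*}(S)|\le r+\epsilon n+\mathbf 1_{F^*}J.$$

Finally, $\mathbf E[\mathbf 1_{F^*}J]\le\theta^+(S)\,\mathbf EJ+\omega\sqrt n$, and the lemma follows. □
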